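# Exact In-Context Algorithm Emulation with Frozen Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that frozen softmax attention can emulate attention in context with zero error. Hu, Liu, Zhang and Liu showed that a multi-head layer followed by a single head approximates a prompt-specified attention head on bounded inputs, with a number of heads that grows like $1/\epsilon$. We obtain equality on all real inputs with the same architecture. For tokens in $\mathbb R^d$, exactly $d^2+1$ first-layer heads are necessary and sufficient. We also determine the depth that exactness requires. One layer fails at every length $n\ge2$. Two layers suffice at each fixed length, but no two-layer network works at all lengths. One three-layer network of width $O(d)$ does. Finally, a single looped layer of width $O(d)$ exactly emulates every attention network on $\mathbb R^d$, whatever its depth, number of heads and weights. The prompts are independent of the data. They contain blank tokens, which we prove unavoidable. The lower bounds rest on the Ax–Schanuel theorem.

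**Keywords:** In-Context Learning, Algorithm Emulation, Softmax Attention, Exact Representation, Lower Bounds

## 1 Introduction

We show that a prompt can replace the weights of an attention network without any loss. A softmax head puts positive weight on every token, so information leaks whenever it tries to select one. This raises three questions about frozen models. Must a prompt-specified algorithm run with some error? Can one finite network serve every accuracy, input range and sequence length? How many layers and heads does it need?

Hu, Liu, Zhang and Liu [1] introduced prompt-programmable emulation. Their main result [1, Theorem 4.1] gives a frozen network $\mathrm{Attn}_s\circ\mathrm{Attn}_m$ that reads $W_K,W_Q,W_V$ from its prompt and approximates
$$W_VX\,\mathrm{Softmax}\big((W_KX)^\top W_QX\big)$$
within $\epsilon$. The network interpolates inner products on a grid. It therefore depends on the accuracy, the input range and the sequence length, and its number of heads grows like $1/\epsilon$.

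Later work follows two lines. One enlarges the class of targets and remains approximate [2]. The other is exact, but multiplies the data by a target-dependent matrix before the frozen network sees them [3].

We leave the data untouched and still obtain equality. Our method is to keep the leakage linear in the data, and then to choose the prompt so that it cancels.

**Contributions.**

- **Zero Error with the Optimal Number of Heads.** The architecture of [1] emulates all heads of bounded norm exactly, on all inputs. It needs precisely $d^2+1$ first-layer heads (Theorem 3.1).
- **One Network for All Lengths.** Three layers with $5d+2$ heads in total are exact at every sequence length (Theorem 3.2).
- **One Layer for All Attention Networks.** A looped layer that depends only on $d$ exactly runs every deep multi-head attention network on $\mathbb R^d$ (Theorem 3.3).
- **Matching Lower Bounds.** Both depths are optimal, and the three-layer head count is optimal up to a constant factor. Blank tokens are necessary, and so is a bound on the value matrix at fixed depth (Theorem 3.4).

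**Organization.** Section 2 fixes the model, Section 3 states the results, and Section 4 outlines the arguments. Appendix A discusses related work. Appendix B contains the full proofs.

**Notations.** Tokens are columns, $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, with mean $\bar x$. We write $[n]=\{1,\dots,n\}$, and $[U;V]$ for vertical stacking. For a matrix, $\|\cdot\|$ is the largest absolute row sum and $\|\cdot\|_1$ is the largest absolute column sum. The *norm of a linear form* is the sum of the absolute values of its coefficients.

## 2 Preliminaries: Attention, Prompts and Exact Emulation

**Definition 2.1 (Attention Network).** A layer with $H$ heads is a map
$$\mathrm{Attn}(Z)=\sum_{h=1}^H V_hZ\,\mathrm{Softmax}\big((K_hZ)^\top Q_hZ\big),$$
where softmax acts on columns. The softmax matrix is the head's *pattern*. Its entry $(t,k)$ is the weight that token $k$ puts on token $t$. A *network* is a composition of layers. Its *width* is the largest number of rows of any input or output of a layer.

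The emulators have no feed-forward layers, residual connections, biases or masks. This is the model of [1] with the position-mixing factor $W_O$ set to the identity, as in the construction for [1, Theorem 4.1].

**Target Heads.** A head depends on $W_K,W_Q$ only through $A=W_K^\top W_Q$. We therefore cover every head dimension by writing
$$\mathrm{Head}_{A,W}(X):=WX\,\mathrm{Softmax}(X^\top AX),\qquad A,W\in\mathbb R^{d\times d}.$$

**Definition 2.2 (Prompt).** A *program* is a matrix $C\in\mathbb R^{r\times N}$ with $N\ge n$. The prompt for data $X$ is
$$X_C:=\begin{bmatrix}[\,X\;\;0_{d\times(N-n)}\,]\\ C\end{bmatrix}.$$
Its last $N-n$ tokens are called *blank*.

The prompt of [1, Definition 4.1] has this form with $N=n$.

**Definition 2.3 (Exact Emulation).** A network $\Phi$ *emulates* a map $f:\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ *with program $C$* if the upper left $d\times n$ block of $\Phi(X_C)$ equals $f(X)$ for every $X$. It is *$(B,n)$-universal* if, at length $n$, it emulates each $\mathrm{Head}_{A,W}$ with $\|A\|,\|W\|\le B$ with some program.

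The program, including $N$, may depend on the target and on $n$. It never depends on $X$.

## 3 Exact Prompt-Programmable Emulation

We treat single heads first, then deep networks, and then lower bounds.

### 3.1 Exact In-Context Emulation of Attention

**Theorem 3.1 (Exact Emulation with Two Layers).** Let $d,n\ge1$ and $B>0$. There is a $(B,n)$-universal network $\mathrm{Attn}_s\circ\mathrm{Attn}_m$, with $H$ heads in $\mathrm{Attn}_m$ and one head in $\mathrm{Attn}_s$, if and only if
$$H\ge d^2+1.$$
With $d^2+1$ heads, $n$ blank tokens suffice. With $2d^2+1$ heads, one blank token suffices.

*Proof.* Section 4.1 gives the idea and Appendix B.1 the details. ∎

The width of this network grows with $n$, as it does in [1]. A third layer removes that dependence.

**Theorem 3.2 (Exact Emulation at All Lengths).** Let $d\ge1$ and $B>0$. There is one three-layer network of width $21d+4$, with $2d+1$, $3d$ and $1$ heads in its layers, that is $(B,n)$-universal for every $n\ge1$. Its prompts have $6d^2n^2$ tokens.

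*Proof.* The proof is in Appendix B.2. ∎

### 3.2 One Layer Runs Every Attention Network

A *deep target* is a composition of $L$ maps of the form
$$X\mapsto GX+\sum_{h=1}^H\mathrm{Head}_{A_h,W_h}(X),$$
each with its own real $d\times d$ matrices. Taking $G=I_d$ gives a residual connection. A *scale* of the target is any $B\ge2$ that bounds every $\|A_h\|$ and every sum $\|G\|+\sum_h\|W_h\|$.

**Theorem 3.3 (Exact Emulation of Deep Networks).** For each $d$ there is one attention layer $\Phi_d$, with $5d+4$ heads and width $44d+15$, that has the following property. Take any length $n$ and any deep target with $L$ layers, $H\ge1$ heads per layer and scale $B$. Put
$$T=3L\big(2\lceil\log_2B\rceil+1\big).$$
Then the $T$-fold iterate of $\Phi_d$ emulates the target at length $n$, with a program of $O(d^2H^2n^2T)$ tokens.

Any fixed layer that emulates all deep targets by iteration needs $\Omega(L\log B)$ iterations in the worst case.

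*Proof.* The proof is in Appendix B.3. ∎

**Remark 3.1 (Algorithm Libraries).** Suppose a deep target implements an algorithm with some error guarantee. The frozen layer $\Phi_d$ then implements that algorithm with the identical guarantee. One layer thus serves all such algorithms at all accuracies. In [1, Section 4.2], the network is chosen after a finite library and an accuracy.

### 3.3 What Exact Emulation Requires

**Theorem 3.4 (Lower Bounds).** Let $\Phi$ have $L$ layers with $H_1,\dots,H_L$ heads, and let its programs have $r$ rows. Let $B>0$.

1. If $\Phi$ emulates $\mathrm{Head}_{A,W}$, then $\|W\|$ is at most a constant determined by $\Phi$. If the prompt has no blank token, then $W$ itself is determined by $\Phi$.
2. If $\Phi$ is $(B,n)$-universal, then $H_1\cdots H_L\ge d^2+1$.
3. If $\Phi$ is $(B,n)$-universal and $n\ge2$, then $L\ge2$ and $H_1\cdots H_{L-1}\ge d^2/4$.
4. If $\Phi$ is $(B,n)$-universal and $L=2$, then $n$ is at most a constant that depends only on $H_1$ and $r$.

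*Proof.* Section 4.2 gives the idea and Appendix B.4 the details. ∎

These bounds allow any prompt length and any encoding of the target, even a discontinuous one. Bounding the inputs does not avoid them, because analytic maps that agree on an open set agree everywhere. By part 3, a universal three-layer network has $H_1+H_2\ge d$ when $n\ge2$.

Part 1 shows that the prompt of [1] cannot give zero error. Even with that prompt, however, the head count need not depend on the accuracy.

**Proposition 3.5 (Approximation without Blank Tokens).** Let $n\ge2$, and fix a bound on the entries of $X,W_K,W_Q,W_V$. For every $\epsilon>0$, the conclusion of [1, Theorem 4.1] holds uniformly within this bound, with the same prompt and only $d$ heads in $\mathrm{Attn}_m$.

*Proof.* The proof is in Appendix B.5. It uses the known linearization of softmax [5, 6]. ∎

**Remark 3.2 (Comparison with Prior Work).** The closest exact result is due to Liu, Andoni and Hsu [3]. Their network receives $EX$, where $E$ encodes the target, so the product of weights and data is formed outside the frozen model. It is built for given $H$ and $L$, and has width $O(H^Ld)$ for $H\ge2$. In Theorem 3.3 the frozen layer receives $X$ itself, has width $O(d)$, and does not depend on $H$ or $L$. In exchange, we use blank tokens, more iterations, and a program that depends on $n$.

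## 4 Proof Sketches

### 4.1 Proof Sketch for Theorems 3.1–3.3

**Step 1: Store Coefficients as Attention Weights.** If a head's logits read only the program, its output is exactly linear in its values. Blank tokens absorb the unused probability.

**Step 2: Cancel the Leakage.** In Theorem 3.1 all heads leak the same multiple of $\bar x$. The leaks cancel in the queries and values. In the keys they leave a common shift, which softmax ignores. In Theorem 3.2 the leakage is described by matrices close to the identity, and the program applies their inverses in advance.

**Step 3: Hide the Blank Tokens.** Extra tokens would alter the final softmax denominator. We give each one the key of a data token, with equal multiplicities, so that the multiplicity cancels.

**Step 4: Loop.** Two more heads deliver new instructions at every iteration. The delivered instructions are an invertible linear function of the stored ones, so we can prescribe them exactly.

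### 4.2 Proof Sketch for Theorem 3.4

**Step 1: Separate Data from Patterns.** By Ax's theorem, the entries of $X$ are algebraically independent over the field generated by the attention weights. We may therefore compare coefficients as if all patterns were constant.

**Step 2: Compare Values.** It follows that $W$ is a positive combination of fixed matrices, one for each path through the heads.

**Step 3: Compare Denominators.** The target's denominator divides a product of the emulator's denominators. Hence some logit difference of the emulator is a rational multiple of $(x_j-x_i)^\top Ax_i$, up to an additive constant.

**Step 4: Bound the Length.** With two layers, this forces a short exponential sum to isolate each position. O-minimality bounds the number of positions for which that is possible.

## 5 Discussion and Conclusion

In-context emulation of attention need not incur any error. The least depth for exactness is two at a fixed length $n\ge2$, and three for all lengths at once.

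**Mechanism.** The data path needs no sharp attention. The patterns in Theorem 3.1 are diffuse, and Theorem 3.2 uses one fixed temperature. Exactness comes from cancellation.

**Scope.** The results concern real arithmetic, real-valued prompts and unmasked attention-only targets. The lower bounds concern exact emulation in the model of Definition 2.1. The constant in Theorem 3.4(4) is not explicit. We do not know whether $O(n)$ tokens suffice in Theorem 3.2 for fixed $d$.

# Appendix

## A Related Work

### A.1 Core Related Work

**Prompt-Programmable Emulation.** The problem comes from [1]. So does the plan of first producing keys, queries and values and then applying one head. Hu et al. [2] extend the framework to approximation of continuous sequence-to-sequence maps and to composition of programs.

**Universal Simulators.** Dutta et al. [4] simulate attention of given dimensions using average-hard attention and feed-forward operations. Liu, Andoni and Hsu [3] use target-dependent embeddings, as discussed in Remark 3.2. Their exponential width lower bound concerns emulators that reproduce the target's attention matrices layer by layer, so it does not apply to Theorem 3.3.

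### A.2 Broader Discussion

**Constructions.** Scratch tokens, stored instructions and a program counter appear in the looped Transformers of Giannou et al. [5]. Panigrahi et al. [6] approximately simulate one Transformer inside another. Addressing by squared distance is standard and is used in [1]. Our blank tokens act as attention sinks [7], whose necessity for a different task is proved in [8]. Zhao et al. [9] execute a temporal-difference recursion exactly with a looped softmax layer.

**Lower Bound Tools.** We use the path expansion of Dong, Cordonnier and Loukas [10], Ax's theorem [11], and o-minimality of real exponentiation [12, 13]. The initial-form step in Lemma B.4 is the classical Newton polytope argument, which goes back to Ostrowski. Lemma B.5 is a standard kind of induction on dimension.

## B Proofs of Main Text

We begin with the components used for Theorems 3.2 and 3.3.

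**Definition B.1 (Lookup Head).** Let $I$ be a finite interval of integers. Give each token $t$ an *address* $v_t\in I$, a *weight* $\theta_t>0$ and a *request* $u_t\in I$. Require $\sum_{t:v_t=c}\theta_t=1$ for each $c\in I$. A lookup head reads the key $(\ln\theta_t-5v_t^2,\;10v_t)$ and the query $(1,u_t)$ from four *control rows* of its own.

The parameters of this head depend on neither $I$ nor the number of tokens. Its logit $(t,k)$ equals $\ln\theta_t-5(v_t-u_k)^2+5u_k^2$. If token $t$ has value $y_t$, the output at token $k$ is therefore
$$\sum_{c\in I}\Big(\sum_{t:v_t=c}\theta_ty_t\Big)(S_I)_{c,u_k},\qquad (S_I)_{c,u}:=\frac{e^{-5(c-u)^2}}{\sum_{c'\in I}e^{-5(c'-u)^2}}.\tag{B.1}$$
Each column of $S_I$ has off-diagonal mass at most $2\sum_{j\ge1}e^{-5j^2}<0.014$. By the Neumann series,
$$\|S_I-\mathrm{Id}\|_1<0.028,\qquad \|S_I^{-1}\|_1<1.1.\tag{B.2}$$

On $N>m$ tokens, the *$m$-addressing* has $I=\{0,\dots,m\}$. It sets $(v_t,\theta_t)=(t,1)$ for $t\le m$, and $(v_t,\theta_t)=(0,\frac1{N-m})$ for $t>m$.

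**Lemma B.1 (Exact Linear Maps).** Fix $d,d'$ and $\kappa>0$. There are $2d$ lookup heads, called *Spread*, that map $d$ data rows to one row, and $d'$ lookup heads, called *Combine*, that map this row to $d'$ rows, with the following property.

Let $\varphi_1,\dots,\varphi_J$ be linear forms in $Y\in\mathbb R^{d\times m}$ of norm at most $\kappa$. Let $N\ge2dmJ$, and let $\Psi(Y)$ be any $d'\times N$ matrix with entries from this list. Then there are control rows, independent of $Y$, for which Spread followed by Combine maps $[Y\;\,0]$ to $\Psi(Y)$ for all $Y$.

*Proof.* Label the tokens by tuples $(a,j,\sigma,\beta)\in[d]\times[m]\times\{\pm1\}\times[J]$, using every label at least once.

**Spread.** The value of head $(a,\sigma)$ is $\sigma$ times data row $a$. All heads use the $m$-addressing, and we write $S=S_{\{0,\dots,m\}}$. A token labelled $(a,j,\sigma,\beta)$ requests $j$ from head $(a,\sigma)$ and $0$ from all other heads. For $a'\ne a$, the two heads $(a',\pm1)$ cancel. By (B.1), the token receives
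$$y=\sigma\,(YF)_{aj},\qquad F_{cj}:=S_{cj}-S_{c0}\quad(c,j\in[m]).$$
We have $\|F-\mathrm{Id}\|_1<0.042$, so $\|F^{-1}\|_1<1.1$.

**Combine.** Put $S'=S_{[J]}$ and define
$$\psi_\beta:=\frac1{2\kappa}\sum_{\beta'}\varphi_{\beta'}\,(S'^{-1})_{\beta'\beta}.$$
By (B.2), this form has norm at most $0.55$. Write $\psi_\beta(Y)=\sum_{a,j}\Delta^\beta_{aj}(YF)_{aj}$. For each $a$, the vector $(\Delta^\beta_{aj})_j$ is $F^{-1}$ applied to the coefficients of row $a$ of $Y$ in $\psi_\beta$. Hence
$$\delta_\beta:=\sum_{a,j}|\Delta^\beta_{aj}|\le1.1\cdot0.55<1.$$

Give the tokens labelled $(a,j,\sigma,\beta)$ the address $\beta$, and divide the weight
$$\max(\sigma\Delta^\beta_{aj},0)+\frac{1-\delta_\beta}{2dm}$$
equally among them. At address $\beta$ the weights are positive and sum to $1$. The weighted sum of $y$ there is $\psi_\beta(Y)$, because the second term cancels between the two signs.

Head $b\in[d']$ has value $2\kappa y$ and writes to row $b$. By (B.1), a token that requests $u$ receives
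$$2\kappa\sum_\beta\psi_\beta(Y)S'_{\beta u}=\varphi_u(Y).$$
Let token $k$ request from head $b$ the index of the form $\Psi_{bk}$. ∎

**Lemma B.2 (Exact Instruction Fetching).** For each $c$ there is a two-head layer that updates $c+6$ *memory rows* and writes $c$ further rows, with the following property. Let $D_1,\dots,D_T\in\mathbb R^{c\times N}$, for any $N$ and $T$. Index the tokens by $(k,s)\in[N]\times[T]$. Then there is an initial memory such that, for each $\ell\in[T]$, iteration $\ell$ writes column $k$ of $D_\ell$ to every token $(k,s)$.

*Proof.* A token's memory consists of $p,q,z\in\mathbb R^2$ and $\mu\in\mathbb R^c$. Let $\Omega$ be the rotation by one radian. The unit vectors $\omega_j=\Omega^je_1$ are distinct. For a parameter $\tau>0$, initialize token $(k,s)$ with
$$(p,q,z)=\tau(\omega_k,\omega_s,\omega_1).$$
Primes denote the key token. The two heads are as follows.

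- The *carry* head has logit $\langle p',p\rangle+\langle q',q\rangle$ and value $(p',q',\Omega z',\mu')$. It writes to the memory rows.
- The *fetch* head has logit $\langle p',p\rangle+\langle q',z\rangle$ and value $\mu'$. It writes to the further rows.

We claim that, before iteration $\ell$:

- $p$ depends only on $k$, and $p/\tau\to\omega_k$ as $\tau\to\infty$;
- $q$ depends only on $s$, and $q/\tau\to\omega_s$ as $\tau\to\infty$;
- $z=\tau\omega_\ell$ at every token.

This holds for $\ell=1$. If it holds for $\ell$, the carry pattern is the Kronecker product of a column-stochastic matrix on $[N]$ and one on $[T]$. It therefore preserves functions of $k$, functions of $s$, and constants. It tends to the identity, since $\langle\omega_{j'},\omega_j\rangle<1$ for $j'\ne j$. This proves the claim for $\ell+1$.

By the claim, column $(k,s)$ of the fetch pattern at iteration $\ell\le T$ is independent of $s$. It tends to the indicator of token $(k,\ell)$. No pattern depends on $\mu$.

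Thus the array of fetched vectors, indexed by $(k,\ell)$, is a linear function of the initial array $\mu$. This linear map of $\mathbb R^{cNT}$ tends to the identity as $\tau\to\infty$. Fix a finite $\tau$ for which it is invertible, and let $\mu$ be the preimage of $(D_1,\dots,D_T)$. ∎

### B.1 Proof of Theorem 3.1

Necessity is Theorem 3.4(2) with $H_2=1$. We prove sufficiency. Surplus heads can be given zero values.

**First Layer.** Let $N>n$ and $\pi:[N]\to[n]$. Let $G_1,\dots,G_N\in\mathbb R^{d'\times d}$ have entries bounded by $R:=3B$. Index the heads by $h\in\{0\}\cup([d']\times[d])$, and put
$$\lambda_{0,k}=\frac14,\qquad\lambda_{(a,b),k}=\frac14+\frac{(G_k)_{ab}}{4R}\in\Big[0,\frac12\Big].$$
Define positive column-stochastic matrices by
$$(P_h)_{tk}=\begin{cases}\dfrac1{4n}+\lambda_{h,k}\,\mathbb 1[t=\pi(k)],&t\le n,\\[2mm]\dfrac{3/4-\lambda_{h,k}}{N-n},&t>n.\end{cases}$$
The program stacks $I_N$ and the entrywise logarithms of all the $P_h$. Head $h$ reads its keys from $I_N$ and its queries from $\ln P_h$, so its pattern is $P_h$. At token $k$, it averages the data rows to $\bar x/4+\lambda_{h,k}x_{\pi(k)}$.

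Let the value matrices act on the data rows by
$$V_0=4\begin{bmatrix}I_d\\-R\,\mathbf 1_{d'\times d}\end{bmatrix},\qquad V_{(a,b)}=4\begin{bmatrix}0\\R\,e_ae_b^\top\end{bmatrix}.$$
They do not depend on the $G_k$, and their lower blocks sum to zero. Summing over the heads, token $k$ receives
$$[\,x_{\pi(k)}+\bar x\,;\;G_kx_{\pi(k)}\,].\tag{B.3}$$

**The Case of $d^2+1$ Heads.** Take $d'=d$ and $N=2n$. For $j\in[n]$, set
$$\pi(j)=\pi(n+j)=j,\qquad G_j=A,\qquad G_{n+j}=2W-A.$$
The second layer uses the upper block of (B.3) as key. It uses the lower block as both query and value. For a query $i\le n$, the term $\bar x^\top Ax_i$ is common to all logits and cancels. The output is
$$\frac{\sum_{j=1}^n e^{x_j^\top Ax_i}\big(Ax_j+(2W-A)x_j\big)}{2\sum_{j=1}^ne^{x_j^\top Ax_i}},$$
which is column $i$ of $\mathrm{Head}_{A,W}(X)$.

**The Case of One Blank Token.** Take $d'=2d$, $N=n+1$, $\pi(k)=\min(k,n)$ and $G_k=[A;W]$. The three blocks of (B.3) serve as key, query and value. Token $n$ now appears twice, so we halve the weight of each copy.

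Add the program rows $\mathbf 1^\top$ and $-4(\ln2)e_n^\top$, and let head $0$ pass them on as extra values. At token $k$ they become $1$ and $-(\ln2)\big(\frac1n+\mathbb 1[\pi(k)=n]\big)$. Use the first as an extra query coordinate and the second as an extra key coordinate. Up to a common shift, this subtracts $\ln2$ from the logits of the two copies and leaves the others unchanged. ∎

### B.2 Proof of Theorem 3.2

Let $N=6d^2n^2$, and let $\pi(k)\in[n]$ be congruent to $k$ modulo $n$. Apply Lemma B.1 with $Y=X$, $d'=3d$, $\kappa=\max(1,B)$, $J=3dn$ and
$$\Psi(X)_{:,k}=[\,x_{\pi(k)};\;Ax_{\pi(k)};\;Wx_{\pi(k)}\,].$$

The first layer contains Spread, whose control rows are part of the program. The second layer is Combine, and needs its $12d$ control rows $C'$. To supply them, add one lookup head to the first layer, with $v_t=u_t=t$ and $\theta_t=1$. Its pattern is $S_{[N]}$. Store $C'S_{[N]}^{-1}$ in the program as its values. The head then outputs exactly $C'$.

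The third layer is one head that reads the three blocks of $\Psi(X)$ as key, query and value. Each $j\in[n]$ occurs $N/n$ times among the $\pi(k)$. This factor cancels, so the first $n$ output columns equal $\mathrm{Head}_{A,W}(X)$.

No parameter depends on $n$, $A$ or $W$. The input has $d+4(2d+1)+12d=21d+4$ rows, and all later matrices have fewer. ∎

### B.3 Proof of Theorem 3.3

**Step 1: The Work Heads.** The *work rows* are $d$ state rows, placed on top, one row $y$, and three blocks of $d$ rows called key, query and offset. We place the following $5d+2$ heads in one layer:

- Spread, from the state rows to $y$;
- Combine with $d'=3d$ and $\kappa=3$, from $y$ to the three blocks;
- a *main* head, which reads keys and values from the key block and queries from the query block, and writes to the state rows;
- one lookup head from the offset block to the state rows.

They use $c=4(5d+1)$ control rows. In Steps 2 and 3 we assume that these rows can be set freely before each iteration, independently of the data. The number $N$ of tokens is a multiple of $n$.

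**Step 2: One Round.** Suppose the state rows equal $[Y\;\,0]$ with $Y\in\mathbb R^{d\times m}$, and the other work rows are zero. Let $U\in\mathbb R^{d\times n}$ and $Q,O\in\mathbb R^{d\times m'}$ have entries that are linear forms in $Y$ of norm at most $2$. Assume $N\ge2d^2m(n+2m'+2)$. We claim that three iterations produce the same configuration with $Y$ replaced by
$$Y'=U\,\mathrm{Softmax}(U^\top Q)+O.\tag{B.4}$$

A head with zero values outputs zero. So the only possibly nonzero work rows are $y$ after one iteration, the three blocks after two, and the state rows after three.

Let $\bar u$ be the mean column of $U$. Add columns $Q_0=0$ and $O_0=-\bar u$, and put
$$\widetilde O=[O_0\;\,O]\,S_{\{0,\dots,m'\}}^{-1}.$$
By (B.2), its entries have norm at most $2.2$. Let $v$ be the $m'$-addressing, and let $\pi$ be as in Appendix B.2. By Lemma B.1, two iterations give token $k$ the key $U_{\pi(k)}$, the query $Q_{v_k}$ and the offset $\widetilde O_{v_k}$.

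In the third iteration, the main head returns $U\,\mathrm{Softmax}(U^\top Q_{v_k})$, because all columns of $U$ occur equally often. The last lookup head uses the $m'$-addressing and the requests $v_k$. By (B.1), it returns $O_{v_k}$. For $k\le m'$, the sum is column $k$ of (B.4). For $k>m'$, it is $\bar u-\bar u=0$. This proves the claim.

**Step 3: One Target Layer.** Put $p=\lceil\log_2B\rceil$. With $U=0$, a round applies any linear map whose forms have norm at most $2$. A linear map whose forms have norm at most $B$ takes $p$ rounds: apply $2^{1-p}$ times the map, then double $p-1$ times.

First use $p$ rounds to map $X$ to $[X,A_1X,\dots,A_HX]$. Next use one round with
$$U=X,\qquad Q=[0,A_1X,\dots,A_HX],\qquad O=[X-\bar x\mathbf 1^\top,0,\dots,0].$$
As forms in the current state, these entries have norm at most $2$. The result is $[X,XP_1,\dots,XP_H]$, where $P_h=\mathrm{Softmax}(X^\top A_hX)$. Finally, use $p$ rounds to form $GX+\sum_hW_hXP_h$.

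The whole target takes $T=3L(2p+1)$ iterations. Throughout, $m,m'\le(H+1)n$, so one value $N=O(d^2H^2n^2)$ serves all rounds.

**Step 4: Supplying the Controls.** Add the memory rows and the two heads of Lemma B.2, and let the fetch head write to the control rows. This defines $\Phi_d$. It has $5d+4$ heads and
$$(4d+1)+c+(c+6)=44d+15$$
rows.

Use $NT$ tokens $(k,s)$, listing $(1,1),\dots,(N,1)$ first. Initially the state rows are $[X\;\,0]$ and the other work rows are zero. Choose the memory so that iteration $\ell<T$ writes the controls for iteration $\ell+1$ of the $N$-token computation above.

The controls for the first iteration go directly into the program. They give Spread the $n$-addressing on all $NT$ tokens, and they give token $(k,s)$ the requests of token $k$. By (B.1), token $(k,s)$ then receives the same $y$ as token $k$ does in the $N$-token computation.

From then on, the work and control rows consist of $T$ copies of their $N$-token versions. Indeed, repeating every token $T$ times does not change any head's output. After $T$ iterations, the first $n$ columns of the state rows hold the target's output.

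**Step 5: The Number of Iterations.** A fixed layer increases the largest absolute entry of its input by a factor of at most $g=\max(2,\sum_h\|V_h\|)$. The map $X\mapsto B^LX$ is a deep target with $L$ layers and scale $B$. Fix a program for it and let $X$ grow. This gives $g^T\ge B^L$, so $T\ge L\log B/\log g$. ∎

### B.4 Proof of Theorem 3.4

We use two published results.

**Ax's Theorem** (a special case of [11, Theorem 3]). Let $y_1,\dots,y_m$ be real-analytic functions on $\mathbb R^D$ that vanish at $0$ and are linearly independent over $\mathbb Q$. Then the transcendence degree of $\mathbb R(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ over $\mathbb R$ is at least $m$ plus the generic rank of the Jacobian of $(y_1,\dots,y_m)$.

**Analytic Cell Decomposition** [13]. The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal, and every set definable in it is a finite disjoint union of analytic cells.

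We also use three basic facts about cells [14]. An analytic cell is a connected analytic manifold. Its nonempty fibres over initial coordinates are analytic cells. A definable subset with empty interior in a cell has smaller dimension than the cell.

**Setup.** We may assume that the last layer has $d$ output rows. Fix a length $n$, a target $\mathrm{Head}_{A,W}$, and a program $C$ with which $\Phi$ emulates it.

For a path $\gamma=(h_1,\dots,h_\ell)$ of heads in the first $\ell$ layers, let
$$V_\gamma=V^{(\ell)}_{h_\ell}\cdots V^{(1)}_{h_1},\qquad P_\gamma=P^{(1)}_{h_1}\cdots P^{(\ell)}_{h_\ell}$$
be the products of its value matrices and of its patterns. The empty path gives identity matrices. By induction on $\ell$, the output of layer $\ell$ is $\sum_\gamma V_\gamma X_CP_\gamma$.

Let $\bar V_\gamma$ consist of the first $d$ columns of $V_\gamma$. It depends only on $\Phi$. Let $p_{\gamma,k}\in\mathbb R^n$ consist of the first $n$ entries of column $k$ of $P_\gamma$. After layer $\ell$, token $k$ equals
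$$\sum_\gamma\bar V_\gamma Xp_{\gamma,k}+b_k,\tag{B.5}$$
where the entries of $p_{\gamma,k}$ and $b_k$ are polynomials in the attention weights.

Every logit $s$ of $\Phi$ or of the target is an analytic function of $X$. Let $\Lambda$ be the additive group generated by the centered logits $s-s(0)$. It is finitely generated and torsion-free, so it has a $\mathbb Z$-basis $u_1,\dots,u_q$. Put
$$\mathbb K=\mathbb R(e^{u_1},\dots,e^{u_q}).$$
All attention weights lie in $\mathbb K$. By (B.5), every logit is a polynomial of degree at most two in $X$ with coefficients in $\mathbb K$.

**Lemma B.3 (Data and Patterns Are Independent).** The entries of $X$ and the functions $e^{u_1},\dots,e^{u_q}$ are algebraically independent over $\mathbb R$.

*Proof.* Call the entries $\xi_1,\dots,\xi_D$. Choose real numbers $\alpha_1,\dots,\alpha_D$ in turn so that
$$u_1,\dots,u_q,\;\alpha_1\xi_1,\dots,\alpha_D\xi_D$$
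are linearly independent over $\mathbb Q$. Each choice has to avoid only countably many values.

These $q+D$ functions have Jacobian rank $D$. By Ax's theorem, they and their exponentials generate a field of transcendence degree at least $q+2D$. Each $u_\nu$ lies in $\mathbb K[\xi]$, so this field is generated by the $q+2D$ functions $e^{u_\nu}$, $\xi_\mu$ and $e^{\alpha_\mu\xi_\mu}$. They are therefore algebraically independent. ∎

We may thus compare coefficients in polynomial identities in $X$ over $\mathbb K$. Moreover, the real span of $\{e^\lambda:\lambda\in\Lambda\}$ is a ring $\mathbb R[\Lambda]$ of Laurent polynomials in $q$ variables.

**Proof of Parts 1 and 2.** Let $P^\star$ be the target's pattern. Comparing the coefficients of $x_j$ in output column $i$ gives
$$P^\star_{ji}\,W=\sum_\gamma(P_\gamma)_{ji}\,\bar V_\gamma\qquad(i,j\in[n]),\tag{B.6}$$
where $\gamma$ runs over the $H_1\cdots H_L$ full paths. Take $i=1$, sum over $j\le n$, and evaluate at $X=0$. We obtain
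$$W=\sum_\gamma c_\gamma\bar V_\gamma,\qquad c_\gamma=\sum_{j\le n}(P_\gamma)_{j1}\Big|_{X=0}\in(0,1].$$
Hence $\|W\|\le\sum_\gamma\|\bar V_\gamma\|$. If $N=n$, every $c_\gamma$ equals $1$, so $W=\sum_\gamma\bar V_\gamma$. This proves part 1.

If $\Phi$ is $(B,n)$-universal, the cone generated by the $\bar V_\gamma$ contains a neighbourhood of zero. It is therefore all of $\mathbb R^{d\times d}$, which requires at least $d^2$ generators. Exactly $d^2$ generators would form a basis, and their cone would miss $-\sum_\gamma\bar V_\gamma$. This proves part 2. ∎

**Lemma B.4 (The Emulator Contains the Target's Logit Differences).** Suppose $W\ne0$ and $A+A^\top\ne0$. Let $i\ne j$ belong to $[n]$. Then there are a head in some layer $\ell$, tokens $t,t',k$, and a rational $\rho\ne0$ such that
$$(\mathcal J_tX-\mathcal J_{t'}X)^\top M\,\mathcal J_kX=\rho\,(x_j-x_i)^\top Ax_i\quad\text{for all }X.\tag{B.7}$$
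Here $M=K^\top Q$ belongs to that head, and
$$\mathcal J_kX:=\sum_\gamma\bar V_\gamma X\,p_{\gamma,k}(0).$$
The sum is over paths of length $\ell-1$, and $p_{\gamma,k}(0)$ is the value at $X=0$.

*Proof.* Put $\lambda_l=x_l^\top Ax_i\in\Lambda$ for $l\in[n]$. These polynomials are nonzero and have distinct multidegrees in $(x_1,\dots,x_n)$. They are therefore linearly independent.

Let $\Sigma=\sum_le^{\lambda_l}$, so that $P^\star_{ii}=e^{\lambda_i}/\Sigma$. Let $\Pi\in\mathbb R[\Lambda]$ be the product of all softmax denominators of $\Phi$, one for each layer, head and query token. Each entry of $P_\gamma$ is a sum of products that contain one weight from each layer. Since $W\ne0$, (B.6) gives $\Pi P^\star_{ii}\in\mathbb R[\Lambda]$. As $e^{\lambda_i}$ is a unit, $\Sigma$ divides $\Pi$.

Extend the differences $\lambda_l-\lambda_i$, $l\ne i$, to a basis of the $\mathbb Q$-span of $\Lambda$. Define a $\mathbb Q$-linear real-valued map $w$ on this span. It sends $\lambda_j-\lambda_i$ to $0$, and it sends the other basis elements to negative numbers that are linearly independent over $\mathbb Q$. Its kernel is $\mathbb Q(\lambda_j-\lambda_i)$.

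For a nonzero Laurent polynomial $f$, let $\mathrm{in}(f)$ be the sum of its terms whose exponents maximize $w$. This operation is multiplicative, and $\mathrm{in}(\Sigma)=e^{\lambda_i}+e^{\lambda_j}$. The units of $\mathbb R[\Lambda]$ are its nonzero single terms. So $\mathrm{in}(\Sigma)$ is not a unit, and neither is its multiple $\mathrm{in}(\Pi)$.

Some denominator of $\Phi$ therefore has two distinct exponents with the same value of $w$. For the corresponding logits,
$$s_{tk}-s_{t'k}=\rho(\lambda_j-\lambda_i)+\text{constant},\qquad\rho\in\mathbb Q\setminus\{0\}.$$
Expand the left side by (B.5), and compare the coefficients of degree two using Lemma B.3. These coefficients are polynomials in the attention weights, so we may evaluate them at $X=0$. This yields (B.7). ∎

**Proof of Part 3.** Take $W=BI_d$. If $\ell=1$ in (B.7), then $\mathcal J_kX$ is $[x_k;0]$ or $0$. The left side then ranges over a finite set that depends only on $\Phi$ and $n$. The right side determines $\rho A$. So $\ell=1$ is possible only for $A$ in a countable set $\mathcal E$, independent of the program. Uncountably many $A$ satisfy $\|A\|\le B$ and $A+A^\top\ne0$. Hence $L\ge2$.

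For general $\ell$, write
$$\rho^{-1}(\mathcal J_t-\mathcal J_{t'})X=\sum_lD_lx_l,\qquad \mathcal J_kX=\sum_lE_lx_l.$$
The terms of (B.7) that are bilinear in $x_j$ and $x_i$ give
$$A=D_j^\top ME_i+E_j^\top M^\top D_i.$$
Each of $D_i,D_j,E_i,E_j$ lies in the span of the matrices $\bar V_\gamma$ for paths of length $\ell-1$. There are at most $\nu=H_1\cdots H_{L-1}$ such paths. Thus $A$ lies in the image of one of finitely many polynomial maps on $\mathbb R^{4\nu}$, one for each head.

These maps depend only on $\Phi$. Their images must cover a set of positive measure in $\mathbb R^{d\times d}$, so $4\nu\ge d^2$. ∎

**Lemma B.5 (Short Exponential Sums Isolate Few Points).** Fix $m$ and $r$, and consider the functions
$$f_\theta(c)=\sum_{\nu=1}^ma_\nu e^{\langle w_\nu,c\rangle},\qquad c\in\mathbb R^r,\quad\theta=(a_\nu,w_\nu)_{\nu\le m}.$$
Call a finite set *separated* if, for each of its points, some $f_\theta$ is nonzero there and zero on the rest of the set. Then the size of a separated set is bounded in terms of $m$ and $r$.

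*Proof.* Subsets of separated sets are separated. We prove the following statement by induction on $e\ge-1$. For every definable family $(Y_\eta)$ of subsets of $\mathbb R^r$ of dimension at most $e$, the separated subsets of $Y_\eta$ have size bounded independently of $\eta$. The lemma is the case $Y_\eta=\mathbb R^r$.

For $e=-1$ the sets are empty. For the inductive step, decompose $\{(\eta,c):c\in Y_\eta\}$ into finitely many analytic cells. It suffices to treat each cell separately. So we may assume that every nonempty $Y_\eta$ is a connected analytic manifold.

Let $Y'_{\eta,\theta}$ be the zero set of $f_\theta$ in $Y_\eta$ if $f_\theta$ does not vanish identically there. Otherwise let it be empty. This family is definable. By the identity theorem, $Y'_{\eta,\theta}$ has empty interior in $Y_\eta$, so its dimension is at most $e-1$.

Removing one point from a nonempty separated subset of $Y_\eta$ leaves a separated subset of some $Y'_{\eta,\theta}$. The induction hypothesis bounds its size. ∎

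**Proof of Part 4.** Let $L=2$ and $n\ge2$. Take $W=BI_d$ and $A=aI_d\notin\mathcal E$ with $0<a\le B$. Let $c_1,\dots,c_n\in\mathbb R^r$ be the first $n$ columns of a program for this target.

Fix $i\in[n]$ and choose $j\ne i$. Since $A\notin\mathcal E$, (B.7) holds with $\ell=2$. Substitute $X=e_1\xi^\top$ with $\xi\in\mathbb R^n$. The left side depends on $\xi$ only through its inner products with the $3H_1$ vectors
$$p_{h,t}(0),\quad p_{h,t'}(0),\quad p_{h,k}(0)\qquad(h\in[H_1]).$$
Its gradient therefore lies in their span. The right side is $\rho a(\xi_j-\xi_i)\xi_i$, whose gradient at $\xi=e_j$ is $\rho a\,e_i$. Hence $e_i$ lies in that span.

At $X=0$, the key of token $l\le n$ in a first-layer head is linear in $c_l$. So each of the $3H_1$ vectors is a multiple of $(e^{\langle w,c_l\rangle})_{l\le n}$ for some $w\in\mathbb R^r$. It follows that some exponential sum with $3H_1$ terms equals $1$ at $c_i$ and $0$ at every $c_l$ with $l\ne i$.

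This holds for each $i$. The points $c_1,\dots,c_n$ are thus distinct and form a separated set. Lemma B.5 with $m=3H_1$ bounds $n$. ∎

### B.5 Proof of Proposition 3.5

In the prompt of [1], token $t$ is $[x_t;(t-1)w;w;e_t]$, where $w$ lists the entries of $G=[W_K;W_Q;W_V]$. Put
$$\nu_t=t-\frac{n+1}2,\qquad\sigma^2=\frac1n\sum_t\nu_t^2>0.$$
Both $\nu_t$ and $\nu_tw$ are fixed linear functions of token $t$. For $a\in[d]$, give head $a$ the key $\delta\nu_t$, the query $X_{at}$ and the value $\nu_tG_{:,a}/(\delta\sigma^2)$. Its output at token $i$ is
$$G_{:,a}\,\frac{g(\delta X_{ai})}{\delta\sigma^2},\qquad g(z)=\frac{\sum_t\nu_te^{\nu_tz}}{\sum_te^{\nu_tz}}=\sigma^2z+O(z^2).$$
As $\delta\to0$, the sum of the $d$ heads converges to $GX$, uniformly on bounded sets of $(G,X)$. Let $\mathrm{Attn}_s$ read the three blocks as key, query and value. This map is uniformly continuous on bounded sets, so a small enough $\delta$ gives error at most $\epsilon$. ∎
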